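# When Does Natural Policy Gradient Need Restarts? Sharp Coverage Thresholds for Non-Stationary RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning in an environment whose rewards and transitions change while its optimal policy stays the same. Natural policy gradient (NPG) methods for non-stationary RL restart periodically in order to follow a moving optimum. We ask whether they need restarts when the optimum does not move. The answer is decided by the cross-time coverage constant $C$ of Jali et al. (2025). If $C>1/2$, NPG with an exact critic and no restarts has bounded regret, whatever the variation budget. If $C<1/2$, each change of the transitions can multiply its regret by essentially $(1-C)/C$, and this factor is sharp. In particular, $O(\log T)$ switches between two five-state MDPs with the same rewards and the same optimal policy cause linear regret. We then find the threshold for all actors that learn from action values. With $A$ actions it is $(A-1)/(2A-1)$. Above it, a new method, Odds-NPG, has bounded regret. Below it, every such actor can be forced to linear regret with $O(\log T)$ states.

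## 1. Introduction

In non-stationary reinforcement learning, an agent acts in a Markov Decision Process (MDP) whose rewards and transition probabilities vary over time. Much of this variation may be irrelevant to the decision. The load on a queue can fluctuate widely, for example, while one priority rule remains optimal. A variation budget $\Delta_T$ charges for all such change.

Jali et al. (2025) analyze Non-Stationary Natural Actor-Critic (NS-NAC), which restarts its policy $N$ times over a horizon $T$. They motivate restarts by the possibility that a poor action later becomes optimal. Their regret bound pays a term $\Delta_TT/N$ for restarting too rarely. Their assumptions include a constant $C>0$ that compares state distributions across both policies and times, and their simulations alternate between two fixed MDPs. This suggests the following question.

> If one policy is optimal at every time, does natural policy gradient find it without restarts?

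The answer is yes when only the rewards change, since the Lyapunov function $\sum_s d^{\pi^\star}(s)\,\mathrm{KL}(\pi^\star(\cdot|s)\,\|\,\pi_t(\cdot|s))$ is then common to all environments. When the transitions change, its weights move. We show that the answer then has a sharp threshold in $C$.

**Our Contributions.** Let $A$ be the number of actions and $C_A=(A-1)/(2A-1)$.

1. For $C>1/2$, we bound the regret of NPG without restarts by a constant plus a multiple of the total critic error. The variation budget does not appear. A model-free version run on a single trajectory has dynamic regret $\tilde O(\sqrt T+\Delta_T)$.
2. For $C<1/2$, we determine the exponential rate at which the regret of NPG can grow with the number of switches. It follows that the term $\Delta_TT/N$ is necessary up to a logarithm, even though the optimal policy never changes.
3. We propose Odds-NPG, which has bounded regret for every $C>C_A$, and prove that no actor achieves this uniformly over state spaces for any $C<C_A$.

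The table gives the worst-case actor regret (Section 3.2) with an exact critic and a fixed optimal policy.

| Coverage | NPG without restarts | Best deterministic actor |
|---|---|---|
| $C>1/2$ | $O(1)$ | $O(1)$ |
| $C_A<C<1/2$ | $\Omega(T)$ | $O(1)$ |
| $C<C_A$ | $\Omega(T)$ | $\Omega(T)$ |

## 2. Related Work

**Non-Stationary RL.** Dynamic regret is usually bounded through a variation budget (Cheung et al., 2020; Wei & Luo, 2021), and is $\Omega(\Delta_T^{1/3}T^{2/3})$ in the worst case (Mao et al., 2021). Among policy-based methods, Fei et al. (2020) keep the transitions fixed. Zhong et al. (2021) and Jali et al. (2025) let them vary, use restarts, and pay for the variation.

**Adversarial Transitions.** The bounds of Yu & Mannor (2009) can grow linearly when the transitions vary. Abbasi-Yadkori et al. (2013) obtain $\sqrt T$ regret by observing every model and enumerating policies. Jin et al. (2023) pay for the total distance from a single kernel, which is linear in $T$ when two kernels alternate evenly. Fully adversarial episodic transitions with bandit feedback lead to regret exponential in the episode length (Wang et al., 2026), and Schlisselberg et al. (2026) study partially adversarial ones. We know of no earlier sublinear guarantee for NPG under arbitrarily frequent transition changes of constant size.

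**Non-Stationary Bandits.** In bandits, dynamic regret can be controlled by the number of changes of the best arm alone (Suk & Kpotufe, 2022; Abbasi-Yadkori et al., 2023). We determine when the analogous statement holds for actors in MDPs.

**Policy Gradient Algorithms.** The reduction of NPG to one experts problem per state is due to Even-Dar et al. (2009); see also Agarwal et al. (2021) and Murthy & Srikant (2023). Comparison with a greedy policy under a coverage condition goes back to Kakade & Langford (2002). For several environments, Zeng et al. (2021) observe that gradient domination can fail, and Jin et al. (2022) give bounds with an error floor that depends on heterogeneity.

Instability caused by switching between stable systems is classical (Liberzon, 2003). Our threshold $1/2$ is analogous to the one for promise satisfiability (Austrin et al., 2017). Our proofs use the small-loss analysis of Hedge (Freund & Schapire, 1997), the Prod update (Cesa-Bianchi et al., 2007), fixed share (Herbster & Warmuth, 1998), and resisting oracles (Nemirovski & Yudin, 1983).

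## 3. Problem Setting

**Notation.** We write $x^+=\max\{x,0\}$ and $\langle f,g\rangle=\sum_s f(s)g(s)$. Time runs over $t=0,\dots,T-1$, with $T\ge2$. The symbol $\tilde O$ hides logarithmic factors.

### 3.1. Preliminaries: Stationary RL

An MDP has a finite state space $\mathcal S$, $A\ge2$ actions, a kernel $P$, and rewards $r(s,a)\in[0,1]$. For a policy $\pi$ with an ergodic chain, let $d^\pi$ be its stationary distribution and $J^\pi$ its average reward. The relative value functions are determined up to an additive constant by

$$Q^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$

Averaging the first equation against $d^{\pi'}(s)\pi'(a|s)$ gives the performance difference identity

$$J^{\pi'}-J^\pi=\sum_{s,a}d^{\pi'}(s)\pi'(a|s)\,[Q^\pi(s,a)-V^\pi(s)].\tag{1}$$

### 3.2. Non-Stationary RL

The environment is a sequence $\mathcal M_t=(P_t,r_t)$ fixed in advance. A subscript $t$ refers to $\mathcal M_t$. We write $\pi_t^\star$ for a deterministic optimal policy and $J_t^\star$ for its average reward. The variation budget is

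$$\Delta_T=\sum_{t=0}^{T-2}\Big(\|r_{t+1}-r_t\|_\infty+\max_{s,a}\|P_{t+1}(\cdot|s,a)-P_t(\cdot|s,a)\|_1\Big).$$

An **actor** is any rule that chooses $\pi_t$ from past critic outputs $\hat Q_0,\dots,\hat Q_{t-1}$. The critic error is

$$\delta_t=\min_{c\in\mathbb R}\|\hat Q_t-Q_t^{\pi_t}-c\mathbf 1\|_\infty,$$

and the critic is **exact** if every $\delta_t$ is zero. We consider the **actor regret** and the **dynamic regret**,

$$\mathrm{Reg}=\sum_t\big(J_t^\star-J_t^{\pi_t}\big),\qquad \text{Dyn-Reg}=\mathbb E\sum_t\big(J_t^\star-r_t(s_t,a_t)\big),$$

where $a_t\sim\pi_t(\cdot|s_t)$ and $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. Actor regret is the first term in the regret decomposition of Jali et al., and is the term their restarts are designed to control.

## 4. Algorithm: NPG without Restarts

The actor of NS-NAC starts from the uniform policy and, between restarts, uses the update

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\beta\hat Q_t(s,a)\big).\tag{2}$$

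By NPG we mean (2) run for the whole horizon. It is convenient to express the critic output as a loss relative to the greedy action:

$$\ell_t(s,a)=\max_b\hat Q_t(s,b)-\hat Q_t(s,a),\qquad u_t(s)=\sum_a\pi_t(a|s)\ell_t(s,a).$$

Let $U>0$ be an upper bound on all $\ell_t(s,a)$.

## 5. Regret Analysis: NPG

### 5.1. Assumptions

Fix deterministic reference policies $\pi_t^\circ$. The main case is $\pi_t^\circ=\pi_t^\star$, which is understood whenever we assume a common optimal policy. Other references allow for a policy that is only approximately optimal.

**Assumption 5.1 (Uniform Ergodicity and Coverage).** In every $\mathcal M_t$, under every policy $\pi$ and from every state, the state distribution after $i$ steps is within total variation $m\rho^i$ of $d_t^\pi$, where $\rho<1$. Moreover, for some $C\in(0,1]$,

$$d_t^\pi(s)\ge C\nu(s)\quad\text{for all }s,t,\pi,\qquad\text{where }\nu(s)=\max_t d_t^{\pi_t^\circ}(s).$$

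For $\pi_t^\circ=\pi_t^\star$ this is Assumption 5.1 of Jali et al. It implies $\sum_s\nu(s)\le1/C$. Throughout, we put

$$k=\frac{1-C}{C},\qquad \xi=\frac{\beta U}{2},\qquad e_t=J_t^\star-J_t^{\pi_t^\circ}+4\delta_t,\qquad E=\sum_te_t.$$

Thus $C>1/2$ means $k<1$. We have $E=0$ when the reference is optimal and the critic is exact.

### 5.2. Bounds on Regret

**Theorem 5.2.** Suppose Assumption 5.1 holds with $C>1/2$ and a reference policy that does not depend on $t$. If $\xi<1-k$, then NPG satisfies

$$\mathrm{Reg}\le\frac{\beta^{-1}\log A+E}{1-k-\xi}.$$

In particular, if $E=0$, then $\beta=(1-k)/U$ gives $\mathrm{Reg}\le 2U\log A/(2C-1)^2$ for every $T$ and $\Delta_T$.

**Theorem 5.3.** Let $0<C<1/2$.

**(a)** Suppose Assumption 5.1 holds, one policy is optimal at all times, and the kernel changes at most $L$ times. If the critic is exact and $\xi<C$, then NPG satisfies

$$\mathrm{Reg}\le\frac{\log A}{\beta(C-\xi)}\sum_{j=0}^{L}\Big(k+\frac{\xi}{C}\Big)^j.$$

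**(b)** For every $\kappa\in(1,k)$ and $A\ge2$, there are two five-state MDPs with the same rewards and the same optimal policy, jointly satisfying Assumption 5.1, and constants $c_0,\delta_0>0$, with the following property. For every $\beta\in(0,1]$, $L$ and $T$, some schedule with at most $L$ switches between them forces NPG to incur

$$\mathrm{Reg}\ge c_0\min\{T,\kappa^L/\beta\},\qquad \text{Dyn-Reg}\ge c_0\min\{T,\kappa^L/\beta\}-2,$$

for every critic with $\delta_t\le\delta_0$.

In all our counterexamples the optimal action is unique, except at two states where all actions are identical. Complete proofs are in the appendices.

**Effect of Non-Stationarity.** As $\beta\to0$, the two parts of Theorem 5.3 identify $(1-C)/C$ as the worst-case growth factor per switch. The threshold $1/2$ is the point where this factor crosses one. Restarts can interrupt the growth, but they must be frequent.

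**Corollary 5.4.** Fix $C<1/2$, $\kappa\in(1,k)$ and $\beta\le1$. Run (2) with an exact critic on $N$ restarted segments of equal length. For every $\Delta\ge2\lceil\log_\kappa T\rceil$, some schedule of the two MDPs above has $\Delta_T\le\Delta$ and

$$\mathrm{Reg}=\Omega\Big(\min\Big\{T,\frac{\Delta T}{N\log T}\Big\}\Big).$$

With a fixed optimal policy, the term $\Delta_TT/N$ of Jali et al. can therefore be removed for $C>1/2$, and is tight up to a logarithm for $C<1/2$.

**Role of the Natural Gradient.** Theorem 5.2 holds even when the time-averaged objective has spurious local maxima.

**Proposition 5.5.** For every $C<1$, there are two MDPs with a common optimal policy, jointly satisfying Assumption 5.1, such that the sum of their average rewards has a suboptimal local maximum. The maximum is strict in the policy coordinates that affect the MDPs.

**Learning from Samples.** The positive result extends to the single-trajectory model of Jali et al., provided every state is visited.

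**Theorem 5.6.** Suppose Assumption 5.1 holds with $C>1/2$, one policy is optimal at all times, and $d_t^\pi(s)\ge d_{\min}>0$ for all $s,t,\pi$. Let $\tau$ be the least positive integer with $m\rho^{\tau-1}/(1-\rho)\le\min\{1/T,d_{\min}/2\}$. Then NPG with the Monte Carlo critic of Appendix A.4 satisfies

$$\text{Dyn-Reg}\le\frac1{2C-1}\,\tilde O\left(\sqrt{\frac{\tau^3AT}{d_{\min}}}+\frac{\tau^3(1+\Delta_T)}{d_{\min}^2}\right).$$

The algorithm is model-free, never restarts, and does not know $\Delta_T$.

On this class, with the other parameters fixed and $1\le\Delta_T\le T^{1-\Omega(1)}$, the bound is polynomially smaller than both the $\Delta_T^{1/6}T^{5/6}$ bound for NS-NAC and the general minimax rate $\Delta_T^{1/3}T^{2/3}$.

## 6. Threshold-Optimal Algorithm: Odds-NPG

We next ask whether another actor can tolerate less coverage. Put $k_A=A/(A-1)$, so that $C>C_A$ is equivalent to $k<k_A$.

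Odds-NPG keeps a distribution $z_t(\cdot|s)$ at each state and plays actions in proportion to their *odds* under it. Its update gives extra credit to actions with positive advantage.

**Algorithm 1: Odds-NPG**

1. **Input** step-size $\beta$ and mixing rate $\lambda\in[0,1)$. Set $z_0(a|s)=1/A$.
2. **For** $t=0,\dots,T-1$:
   - Play $\pi_t(a|s)\propto z_t(a|s)/(1-z_t(a|s))$.
   - Receive $\hat Q_t$ and compute $\ell_t$ and $u_t$.
   - Set $\tilde z(a|s)=z_t(a|s)\big[1-\beta\ell_t(s,a)+\beta k_A\big(u_t(s)-\ell_t(s,a)\big)^+\big]$.
   - Set $z_{t+1}(a|s)=(1-\lambda)\,\tilde z(a|s)/\sum_b\tilde z(b|s)+\lambda/A$.

Like NPG, it uses $O(|\mathcal S|A)$ memory and time per step. Its guarantee also covers a changing optimal policy.

**Theorem 6.1.** Suppose Assumption 5.1 holds with $C>C_A$ and the reference policy changes $K$ times. If $\beta U\le(k_A-k)/12$ and $\lambda=1/(T+1)$, then Odds-NPG satisfies

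$$\mathrm{Reg}\le\frac{6\Lambda/\beta+9E}{k_A-k},\qquad\Lambda=(K+1)\log\big(A(T+1)\big)+1.$$

If $K=0$ and $\lambda=0$, the same bound holds with $\Lambda=\log A$.

**Theorem 6.2.** Fix $A\ge2$, $0<C<C_A$ and $\delta>0$. Consider either

- **(a)** any deterministic actor, with an exact critic; or
- **(b)** any randomized actor, with a worst-case critic satisfying $\delta_t\le\delta$.

For every $T$, there is a sequence of MDPs with $O(\log T)$ states, fixed rewards and a common optimal policy on which

$$\mathbb E[\mathrm{Reg}]\ge\frac{T}{1200A^3}.$$

The sequence satisfies Assumption 5.1 with constant $C$, $m=1$ and $\rho=1-1/(4A)$. The constant in the number of states depends only on $A$, $C$ and $\delta$.

**Gap between Bounds.** The thresholds match for every number of actions. With two actions, the optimal threshold is $1/3$ and that of NPG is $1/2$. We do not settle the boundary points themselves. Theorem 6.2 concerns learners that receive action values, and does not cover those that also inspect transitions or state frequencies.

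## 7. Proof Sketch

**Regret Decomposition.** We apply (1) twice. The greedy policy cannot beat the optimal one, so the instantaneous regret is at least $C\langle\nu,u_t\rangle$. Applying (1) to the optimal policy expresses the same regret with the moving weights $d_t^{\pi^\star}$. Replacing these by the fixed weights $C\nu$ costs at most $(1-C)\langle\nu,u_t\rangle$, which is at most $k$ times the regret itself. For $k<1$ this cost can be absorbed.

**Instability.** Take two states, one upstream of the other. The optimal action upstream causes $k$ extra visits downstream. While the downstream state acts badly, that action appears harmful. Each unit of progress downstream therefore costs about $k$ units upstream. Exchanging the roles of the two states repeats this amplification.

**Playing the Odds.** The cost of changing weights actually involves only the positive part of the optimal action's advantage. Playing the odds reduces the average positive advantage under $z_t$ to at most $1/k_A$ times the average loss. This relaxes the condition to $k<k_A$.

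**Lower Bound.** The critic reports that the actor's favorite action is worse than all the others, at every state. For a random optimal policy, the report is misleading at about a $1/A$ fraction of the states. Placing those states upstream of the rest makes the report exactly correct, with coverage approaching $C_A$.

## 8. Conclusion

A fixed optimal policy does not by itself protect natural policy gradient from changing transitions. NPG is safe without restarts when cross-time coverage exceeds $1/2$, and its errors can grow exponentially in the number of switches below that value. Odds-NPG lowers the threshold to $(A-1)/(2A-1)$, the best possible for an actor that learns from action values.

## References

- Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., Szepesvári, C. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
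- Abbasi-Yadkori, Y., György, A., Lazić, N. A new look at dynamic regret for non-stationary stochastic bandits. JMLR, 2023.
- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods. JMLR, 2021.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Austrin, P., Guruswami, V., Håstad, J. (2+ε)-Sat is NP-hard. SIAM J. Comput., 2017.
- Cesa-Bianchi, N., Mansour, Y., Stoltz, G. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- Cheung, W. C., Simchi-Levi, D., Zhu, R. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. ICML, 2020.
- Even-Dar, E., Kakade, S., Mansour, Y. Online Markov decision processes. Math. Oper. Res., 2009.
- Fei, Y., Yang, Z., Wang, Z., Xie, Q. Dynamic regret of policy optimization in non-stationary environments. NeurIPS, 2020.
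- Freund, Y., Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- Herbster, M., Warmuth, M. Tracking the best expert. Machine Learning, 1998.
- Jali, N., Pathak, E., Sharma, P., Qu, G., Joshi, G. Natural policy gradient for average reward non-stationary RL. arXiv:2504.16415, 2025.
- Jin, H., Peng, Y., Yang, W., Wang, S., Zhang, Z. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.
- Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y., Luo, H. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Liberzon, D. *Switching in Systems and Control*. Birkhäuser, 2003.
- Mao, W., Zhang, K., Zhu, R., Simchi-Levi, D., Başar, T. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. ICML, 2021.
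- Murthy, Y., Srikant, R. On the convergence of natural policy gradient and mirror descent-like policy methods for average-reward MDPs. CDC, 2023.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Schlisselberg, O., Lancewicki, T., Mansour, Y. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- Suk, J., Kpotufe, S. Tracking most significant arm switches in bandits. COLT, 2022.
- Wang, Y., Ji, K., Shi, M., Zou, S. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., Jain, R. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.
- Wei, C.-Y., Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- Yu, J. Y., Mannor, S. Online learning in Markov decision processes with arbitrarily changing rewards and transitions. GameNets, 2009.
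- Zeng, S., Anwar, M. A., Doan, T., Raychowdhury, A., Romberg, J. A decentralized policy gradient approach to multi-task reinforcement learning. UAI, 2021.
- Zhong, H., Chen, Z., Yang, Z., Wang, Z., Szepesvári, C. Optimistic policy optimization is provably efficient in non-stationary MDPs. arXiv:2110.08984, 2021.

## Appendix A. Regret Analysis: NPG

Throughout the appendices, write

$$R_t=J_t^\star-J_t^{\pi_t}+2\delta_t,\qquad v_t(s)=\ell_t(s,\pi_t^\circ(s)),\qquad w_t=(u_t-v_t)^+.$$

Then $\mathrm{Reg}\le\sum_tR_t$. The three technical lemmas used below are proved in Appendix C.

### A.1. Upper Bounds

Let $D_t(s)=-\log\pi_t(\pi^\circ(s)|s)\ge0$, so that $D_0=\log A$. By (2),

$$D_{t+1}(s)-D_t(s)=\beta v_t(s)+\log\sum_a\pi_t(a|s)e^{-\beta\ell_t(s,a)}.$$

Jensen's inequality bounds this from below. The inequalities $\log y\le y-1$ and $e^{-x}\le1-x+x^2/2$, for $x\ge0$, bound it from above. At every state we get

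$$\beta(v_t-u_t)\le D_{t+1}-D_t\le\beta(v_t-u_t)+\beta\xi u_t.\tag{3}$$

**Proof of Theorem 5.2.** Summing (3) and using $D_T\ge0$ gives, at every state,

$$\sum_t(u_t-v_t)\le\frac{\log A}{\beta}+\xi\sum_tu_t.$$

Consequently,

$$(1-k)\sum_tR_t\overset{(a)}{\le}C\sum_t\langle\nu,u_t-v_t\rangle+E\overset{(b)}{\le}\frac{\log A}{\beta}+\xi\sum_tR_t+E,$$

where $(a)$ is (9) in Lemma C.1, and $(b)$ uses $C\sum_s\nu(s)\le1$ and the left side of (8). Rearranging proves the bound. The special case follows from $1-k=(2C-1)/C\ge2C-1$. ∎

**Proof of Theorem 5.3(a).** Consider a maximal interval on which the kernel is constant. The stationary distribution $d^\star$ of the common optimal policy is constant there too. Let $R$ be the regret on the interval, and let $D,D'$ be the values of $D_t$ before and after it.

By (1), $R_t=\langle d^\star,u_t-v_t\rangle$. By (8), $\langle d^\star,u_t\rangle\le\langle\nu,u_t\rangle\le R_t/C$. The right side of (3) thus gives

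$$\langle d^\star,D'-D\rangle\le-\beta(1-\xi/C)R.\tag{4}$$

In particular, $R\le C\langle\nu,D\rangle/(\beta(C-\xi))$.

Put $f=\langle\nu,(D-D')^+\rangle$. Then $f\le\langle\nu,D\rangle$. The left side of (3) gives $D-D'\le\beta\sum_tu_t$, summed over the interval, so also $f\le\beta R/C$. Using $C\nu\le d^\star\le\nu$ in (4),

$$C\langle\nu,(D'-D)^+\rangle\le f-\beta(1-\xi/C)R\le(1-C+\xi)f.$$

With $\bar k=k+\xi/C>1$, it follows that

$$\langle\nu,D'\rangle\le\langle\nu,D\rangle+(\bar k-1)f\le\bar k\langle\nu,D\rangle.$$

Initially $\langle\nu,D_0\rangle\le(\log A)/C$. Summing the bound on $R$ over at most $L+1$ intervals completes the proof. ∎

### A.2. Lower Bound

**Proof of Theorem 5.3(b).** Set $\kappa'=(\kappa+k)/2$ and $\epsilon=1/(128k)$. Choose $\zeta\in(0,1/4]$ so small that

$$k(1-\zeta)-2\zeta\ge\kappa'(1+\zeta).$$

Let $\bar\theta=\log((1-\zeta)/\zeta)$ and $\bar n=\max\{1,1/(\kappa'-\kappa)\}$. Choose $M\ge2k$ so large that $\epsilon M/2\ge\bar\theta+2\epsilon(\bar n+1)$. Put $\delta_0=\min\{\zeta\epsilon/2,\,1/(4M)\}$.

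*Construction.* We use Lemma C.3 with decision states $x,y,h$ and $\gamma=1-1/(2M)$. In $\mathcal M^x$, state $x$ is called *up* and $y$ is called *down*. In $\mathcal M^y$ the roles are exchanged. Each decision state has one good action and $A-1$ identical bad actions. Unlisted entries of $F$ are zero.

| State | Action | Entries of $F$ | Cost $c$ |
|---|---|---|---|
| up | good | $1/2$ to down; $1/(8k)$ to $h$ | $0$ |
| up | bad | none | $\zeta\epsilon$ |
| down | good | $1-1/(2k)$ to down; $1/(8k)$ to $h$ | $0$ |
| down | bad | $1-1/(2k)$ to down | $\epsilon$ |
| $h$ | good | $1-1/M$ to $h$ | $0$ |
| $h$ | bad | $1-1/M$ to $h$ | $1/(2M)$ |

Every row totals at most $\gamma$. Take $\mu(\mathrm{up})=\mu(h)=1/9$ and $\mu(\mathrm{down})=1/(18k)$, so we may use $\omega=1/3$.

The all-good policy has $V=0$ and $Q=-c$ on the decision states. By (1), it is optimal in both MDPs, and

$$J^\star-J^\pi=\sum_{s,a}d^\pi(s)\pi(a|s)c(s,a).\tag{5}$$

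*Coverage.* Let $p_s$ be the total probability of the bad actions at $s$, and let $d_0=(1-\gamma)/9$. Lemma C.3 gives

$$d^\pi(\mathrm{up})=d_0,\qquad d^\pi(\mathrm{down})=d_0\big(1+k(1-p_{\mathrm{up}})\big),\qquad Md_0\le d^\pi(h)\le\tfrac{11}{8}Md_0.$$

Across policies and the two MDPs, the ratios at $x$ and $y$ are at least $1/(1+k)=C$. At the other three states they are at least $1/2$.

*Dynamics.* Lemma C.3 gives $V^\pi(h)=-p_h/2$ and $V^\pi(\mathrm{down})\le-2k\epsilon p_{\mathrm{down}}$. For $G(s)=Q^\pi(s,\mathrm{bad})-Q^\pi(s,\mathrm{good})$, we obtain

$$G(h)=-\frac1{2M},\qquad G(\mathrm{down})=\epsilon(8p_h-1),\qquad G(\mathrm{up})\ge\epsilon(8p_h+kp_{\mathrm{down}}-\zeta).$$

The logit $\theta_s=\log(p_s/(1-p_s))$ starts at $\log(A-1)\ge0$. Its increment in each step is at least $\beta(G(s)-2\delta_0)$.

*Warm-up.* Use $\mathcal M^x$ for $\lceil M/\beta\rceil$ steps. At each of these steps $\theta_h\ge-\beta t/M\ge-1$, so $p_h\ge1/4$. Both $\theta_x$ and $\theta_y$ then increase by at least $\beta\epsilon/2$ per step. They end at or above $\epsilon M/2$.

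*Amplification.* Next run phases $j=0,\dots,L$, alternating the two MDPs and beginning with $\mathcal M^x$. Keep the last MDP afterwards. The phase lengths are $n_0=\lceil\bar n/\beta\rceil$ and $n_{j+1}=\lfloor\kappa'n_j\rfloor$. By the choice of $\bar n$, we have $n_{j+1}\ge\kappa n_j$.

We claim that at the start of phase $j$,

$$\theta_{\mathrm{up}}\ge\bar\theta,\qquad\theta_{\mathrm{down}}\ge\bar\theta+\beta\epsilon(1+\zeta)n_j.$$

For $j=0$ this follows from $\beta n_0\le\bar n+1$ and the choice of $M$. During phase $j$, the downstream logit loses at most $\beta\epsilon(1+\zeta)$ per step. It therefore stays at or above $\bar\theta$, so $p_{\mathrm{down}}\ge1-\zeta$. Over the phase, the upstream logit gains at least

$$\beta\epsilon\big(k(1-\zeta)-2\zeta\big)n_j\ge\beta\epsilon(1+\zeta)n_{j+1}.$$

The roles are now exchanged, which proves the claim for $j+1$.

*Regret.* We have shown that $p_{\mathrm{down}}\ge1/2$ through the end of phase $L$, hence for at least $\min\{T,\kappa^L/\beta\}$ steps. By (5), each such step has actor regret at least $d_0\epsilon/2$.

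For dynamic regret, note that the optimal value function $V^\star=-\mathbf 1_{\{\bot\}}$ is the same in both MDPs. With $c=0$ at $\top$ and $\bot$, the Bellman equation reads

$$J_t^\star-r_t(s_t,a_t)=c_t(s_t,a_t)+\mathbb E[V^\star(s_{t+1})\mid s_t,a_t]-V^\star(s_t).$$

Thus $\text{Dyn-Reg}\ge\sum_t\mathbb E\,c_t(s_t,a_t)-1$. For $t\ge1$, a draw from $\mu$ places the agent at the current downstream state with probability at least $d_0/(2k)$. Both claims follow with $c_0=d_0\epsilon/(4k)$. ∎

**Proof of Corollary 5.4.** Put $L=\lceil\log_\kappa T\rceil$. The schedule above uses at most $L$ switches to force regret at least $c_0T/N$ in one segment. By symmetry it can start from either MDP. Each switch adds at most $2$ to $\Delta_T$. Apply the schedule in $\min\{N,\lfloor\Delta/(2L)\rfloor\}$ segments. ∎

### A.3. The Averaged Objective

**Proof of Proposition 5.5.** It suffices to treat $2/3\le C<1$, so that $0<k\le1/2$. Take $M>2/k$. Apply Lemma C.3 with $\gamma=1-1/(2M)$, two actions, and decision states $x,y$ whose roles are exchanged between the two MDPs.

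At the downstream state, $F=0$ and the bad action costs $1/2$. At the upstream state, the good action sends mass $k$ downstream. The bad action there has self-loop mass $1-1/M$ and costs $k/(4M)$. Good actions cost zero, so the all-good policy is optimal in both MDPs.

Set $\mu(x)=\mu(y)=\omega/2$ with $(1-\omega)/(1+\omega)\ge C$, and put $d_0=(1-\gamma)\omega/2$. Every policy gives each decision state mass at least $d_0$. The optimal policy gives it mass at most $(1+k)d_0$. Assumption 5.1 therefore holds.

At the all-bad policy, the upstream state has mass $Md_0$ and its good action has advantage $-k/2+k/4=-k/4$. The downstream state has mass $d_0$ and its good action has advantage $1/2$. By (1), the derivative of the summed objective in either good-action probability is $d_0(1/2-Mk/4)<0$. This corner is thus a strict local maximum, and it is suboptimal by (5). ∎

### A.4. Single-Trajectory Algorithm

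The critic follows the epoch-based approach of Wei et al. (2020). Set

$$n=\lceil2\log T/d_{\min}\rceil,\qquad B=(n+1)\tau,\qquad\beta=\tau^{-1}\sqrt{B\log A/(AT)}.$$

In epoch $j$, follow a fixed policy $\pi^j$ for $B$ steps, with $\pi^0$ uniform. For each state $s$, let $\sigma$ be the time of its first visit in $[jB,jB+n\tau]$, and define

$$\hat\ell_j(s,a)=\frac{\mathbf 1\{a_\sigma=a\}}{\pi^j(a|s)}\sum_{t=\sigma}^{\sigma+\tau-1}\big(1-r_t(s_t,a_t)\big).$$

Set $\hat\ell_j(s,\cdot)=0$ if there is no such visit. At the end of the epoch, apply (2) with $\hat Q=-\hat\ell_j$.

**Proof of Theorem 5.6.** An incomplete last epoch costs at most $B$, so consider only complete epochs. Let $\Delta^j$ be the variation within epoch $j$. Let $\bar\ell_j$ be the expectation of $\hat\ell_j$ given the history at the start of that epoch.

*Critic bias.* Suppose first that the environment is frozen at $\mathcal M_{jB}$. Every $\tau$ steps, the chain is at $s$ with conditional probability at least $d_{\min}/2$. The probability of missing $s$ is therefore at most $1/T$. By the choice of $\tau$, the expected $\tau$-step loss from $(s,a)$ is within $1/T$ of $-Q_{jB}^{\pi^j}(s,a)$ plus a constant independent of $(s,a)$.

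Now couple the true and frozen processes step by step. The miss probability changes by at most $B\Delta^j$. The expected $\tau$-step loss from $(s,a)$, started at any possible time $\sigma$, changes by at most $\tau^2\Delta^j$. The importance weight cancels the probability of choosing $a$, and the $\tau$-step loss lies in $[0,\tau]$. Hence $-\bar\ell_j$ is a critic for $\pi^j$ in $\mathcal M_{jB}$ with error at most $2\tau/T+2\tau B\Delta^j$.

*Actor.* At each state, the calculation behind (3), keeping the quadratic term, gives the usual EXP3 bound (cf. Auer et al., 2002):

$$\mathbb E\sum_j\Big[\sum_a\pi^j(a|s)\bar\ell_j(s,a)-\bar\ell_j(s,\pi^\star(s))\Big]\le\frac{\log A}{\beta}+\frac{\beta A\tau^2T}{2B}.$$

Here we used $\mathbb E\sum_a\pi^j(a|s)\hat\ell_j(s,a)^2\le A\tau^2$. Applying (9) with critic $-\bar\ell_j$ and summing yields

$$(1-k)B\,\mathbb E\sum_j\big(J_{jB}^\star-J_{jB}^{\pi^j}\big)\le2\tau\sqrt{ABT\log A}+8\tau+8\tau B^2\Delta_T.\tag{6}$$

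*Collected rewards.* Coupling two chains for $\tau$ steps shows that $|J_t^\pi-J_{jB}^\pi|\le2/T+(\tau+1)\Delta^j$ for every $\pi$ and every $t$ in epoch $j$. Replacing $\mathcal M_{jB}$ by $\mathcal M_t$ thus costs $O(1+\tau B\Delta_T)$ in total.

Since $\pi^{j+1}\ge\pi^j(1-\beta\hat\ell_j)$, an update surely moves the policy at each state by at most $\beta\tau$ in total variation. For $t\ge\tau$, let $\pi$ be the policy in force at time $t-\tau$. Let $I_t$ indicate that an update occurs in the following $\tau$ steps; there is at most one. Coupling with the chain that follows $\pi$ in $\mathcal M_t$ gives

$$|\mathbb E\,r_t(s_t,a_t)-\mathbb E J_t^\pi|\le1/T+\tau\Delta_{[t-\tau,t]}+\beta\tau(\tau+1)I_t,$$

where $\Delta_{[t-\tau,t]}$ is the variation in that window. Likewise, $|J_t^\pi-J_t^{\pi_t}|\le2/T+\beta\tau(\tau+1)I_t$.

Since $\sum_tI_t\le\tau T/B$, these errors and the first $\tau$ steps total $O(\tau+\tau^2\Delta_T+\beta\tau^3T/B)$. As $\tau\le B$, this is of at most the order of the right side of (6). Substituting $B=\tilde O(\tau/d_{\min})$ proves the theorem. ∎

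## Appendix B. Regret Analysis: Odds-NPG and General Actors

### B.1. Upper Bound

**Proof of Theorem 6.1.** Put $g=k_A-k\in(0,2]$. Since $\beta U\le1/6$, all weights stay positive. By Lemma C.2, $\sum_a\tilde z(a|s)\le1$. With $x_t=\beta(k_Aw_t-v_t)$, it follows that

$$z_{t+1}(\pi_t^\circ(s)|s)\ge(1-\lambda)\big(1+x_t(s)\big)\,z_t(\pi_t^\circ(s)|s).$$

Telescope the logarithms on each interval where the reference is constant. For $\lambda=1/(T+1)$, use $z_t\ge\lambda/A$ and $-T\log(1-\lambda)\le1$. For $\lambda=K=0$, use $z_0=1/A$. In either case,

$$\sum_t\log\big(1+x_t(s)\big)\le\Lambda\qquad\text{for every }s.$$

We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $x_t^2\le\beta^2U(4w_t+v_t)$. Put $W=\sum_t\langle\nu,w_t\rangle$. Weighting the states by $\nu$ gives

$$(k_A-4\beta U)W-(1+\beta U)\sum_t\langle\nu,v_t\rangle\le\frac{\Lambda}{C\beta}.$$

By (10), $\sum_t\langle\nu,v_t\rangle\le kW+E/C$. Since $(4+k)\beta U\le g/2$ and $C>1/3$,

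$$\frac g2W\le3\Big(\frac\Lambda\beta+\frac76E\Big).$$

Finally, (10) gives $\mathrm{Reg}\le W+E\le(6\Lambda/\beta+9E)/g$. ∎

### B.2. Lower Bound

**Proof of Theorem 6.2.** Set $\epsilon=1/(4A)$ and $\gamma=1-\epsilon$. Fix $\zeta\in(0,1/(6A)]$, to be chosen small below.

*Construction.* There are $n$ decision states. Let $a^\star$ and $b$ each assign an action to every decision state. Define

$$X=\{s:b_s=a_s^\star\},\qquad Y=\{s:b_s\ne a_s^\star\}.$$

Call the pair *admissible* if $|X|\le(1/A+\zeta)n$. This implies $|Y|\ge n/3$.

For an admissible pair and $p\in[1/A,1]$, put $q=1/(1+p)$. We define an MDP $\mathcal N(a^\star,b,p)$ by Lemma C.3. Each $F(\cdot|s,a)$ is uniform on $Y$ with total mass $f(s,a)$, as follows.

| State | Action | Mass $f(s,a)$ | Cost $c(s,a)$ |
|---|---|---|---|
| $s\in Y$ | $a=a_s^\star$ | $q$ | $0$ |
| $s\in Y$ | $a\ne a_s^\star$ | $(1-\zeta)q$ | $\epsilon(\zeta+\mathbf 1\{a=b_s\})$ |
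| $s\in X$ | $a=a_s^\star$ | $(1+\zeta)q$ | $(1-\zeta)\epsilon$ |
| $s\in X$ | $a\ne a_s^\star$ | $0$ | $\epsilon$ |

Every row totals at most $q+\zeta+\epsilon\le\gamma$, because $q\le A/(A+1)\le1-2/(3A)$. Take $\mu=1/(3n)$ on $X$ and $\mu=(1-q)/(3n)$ on $Y$, so we may use $\omega=1/3$.

The policy $a^\star$ has value $0$ on $Y$ and $-(1-\zeta)\epsilon$ on $X$, and its action values equal $-c$. Every other action has negative advantage, so $a^\star$ is optimal by (1).

*Coverage.* Put $d_0=\epsilon/(3n)$. Every policy $\pi$ gives mass $d_0$ to each state of $X$. All states of $Y$ have the same mass $d_Y^\pi$, which satisfies

$$(1-\bar f)\,d_Y^\pi=(1-q)d_0+\frac{(1+\zeta)q\,d_0}{|Y|}\sum_{s\in X}\pi(a_s^\star|s).$$

Here $\bar f\in[(1-\zeta)q,q]$ is the average of $f$ over $Y$ under $\pi$. Since $q/(1-q)=1/p\le A$,

$$\frac{d_0}{1+\zeta A}\le d_Y^\pi\le d_0\left(1+(1+\zeta)\frac{1+\zeta A}{1-1/A-\zeta}\right).$$

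As $\zeta\to0$, the ratio of these bounds tends to $1/(1+k_A)=C_A$. Fix $\zeta$ so that the ratio is at least $C$. The mass $d_0$ lies between the same bounds, and the ratios at $\top,\bot$ are at least $1/2$. Every sequence of these MDPs with a common $a^\star$ therefore satisfies Assumption 5.1.

*Critic output.* Define $Q^b(s,a)=-\epsilon(1+\mathbf 1\{a=b_s\})$ on the decision states, with $Q^b=0$ at $\top$ and $Q^b=-1$ at $\bot$. This array does not depend on $a^\star$. For a policy $\pi$, let $\bar p=|Y|^{-1}\sum_{s\in Y}\pi(b_s|s)$. We claim that

$$\|Q^\pi-Q^b\|_\infty\le|\bar p-p|,\qquad J^\star-J^\pi\ge\frac{\epsilon^2\bar p}{18}.\tag{7}$$

Every row of the table satisfies $c+\epsilon(1+p)f=-Q^b$. Let $\bar V$ be the average of $V^\pi$ over $Y$, and put $\eta=\bar V+\epsilon(1+p)$. Lemma C.3 gives

$$Q^\pi=-c+f\bar V=Q^b+f\eta.$$

Averaging over $Y$ under $\pi$ gives $(1-\bar f)\eta=\epsilon(p-\bar p)$. Since $1-\bar f\ge1/(A+1)\ge\epsilon$ and $f\le1$, the first part of (7) follows.

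For the second part, action $b_s$ has advantage at most $-\epsilon$ under $a^\star$ at each $s\in Y$. By (1), $J^\star-J^\pi\ge|Y|\,d_Y^\pi\,\epsilon\bar p$. Now use $|Y|\ge n/3$ and $d_Y^\pi\ge d_0/2$.

*Part (a).* Simulate the actor as follows. When it plays $\pi_t$, let $b_t$ select a most likely action at each state, and return $Q^{b_t}$. The resulting policies do not depend on $a^\star$.

For uniformly random $a^\star$, Hoeffding's inequality shows that $(a^\star,b_t)$ is inadmissible with probability at most $e^{-2\zeta^2n}$. If $n>\log T/(2\zeta^2)$, some $a^\star$ is therefore admissible at every time. Fix it.

Set $\mathcal M_t=\mathcal N(a^\star,b_t,\bar p_t)$, where $\bar p_t\ge1/A$ is the value of $\bar p$ for $\pi_t$. By (7), every simulated output is exact in this fixed sequence. Each step has regret at least $\epsilon^2/(18A)=1/(288A^3)$.

*Part (b).* We may assume $\delta\le1/(2A)$. Draw $a^\star,b_0,\dots,b_{T-1}$ independently and uniformly, and simulate the actor with outputs $Q^{b_t}$. Then $\pi_t$ is independent of $(a^\star,b_t)$. Given $\pi_t$, the $n$ variables

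$$\mathbf 1\{b_{t,s}\ne a_s^\star\}\big(\pi_t(b_{t,s}|s)-1/A\big)$$

are independent, have mean zero, and lie in an interval of length one. By Hoeffding's inequality, all pairs $(a^\star,b_t)$ are admissible and all $|\bar p_t-1/A|\le\delta$, except with probability at most

$$T\big(e^{-2\zeta^2n}+2e^{-2\delta^2n/9}\big).$$

This is at most $1/2$ for a suitable $n=O(\log T)$. By averaging, we can fix $a^\star,b_0,\dots,b_{T-1}$ so that the good event has probability at least $1/2$ over the actor's randomness.

Set $\mathcal M_t=\mathcal N(a^\star,b_t,1/A)$. Let the critic return $Q^{b_t}$ whenever that array has error at most $\delta$, and the exact values otherwise. On the good event, the real run agrees with the simulation by (7). Each step then has regret at least $\epsilon^2/(36A)=1/(576A^3)$. Regret is nonnegative otherwise, so $\mathbb E[\mathrm{Reg}]\ge T/(1152A^3)$. ∎

## Appendix C. Technical Lemmas

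**Lemma C.1.** Under Assumption 5.1, for any policy $\pi_t$ and any critic output,

$$C\langle\nu,u_t\rangle\le R_t\le C\langle\nu,u_t-v_t\rangle+(1-C)\langle\nu,w_t\rangle+e_t.\tag{8}$$

Consequently,

$$(1-k)R_t\le C\langle\nu,u_t-v_t\rangle+e_t,\tag{9}$$

$$\langle\nu,v_t\rangle\le k\langle\nu,w_t\rangle+e_t/C,\qquad R_t\le\langle\nu,w_t\rangle+e_t.\tag{10}$$

*Proof.* The estimated advantage $u_t(s)-\ell_t(s,a)$ is within $2\delta_t$ of the true advantage. Let $\pi'$ be greedy for $\hat Q_t$. By (1) and $u_t\ge0$,

$$J_t^\star-J_t^{\pi_t}\ge J_t^{\pi'}-J_t^{\pi_t}\ge\langle d_t^{\pi'},u_t\rangle-2\delta_t\ge C\langle\nu,u_t\rangle-2\delta_t.$$

This is the left side of (8). Applying (1) to the reference policy gives

$$R_t\le\langle d_t^{\pi_t^\circ},u_t-v_t\rangle+e_t.$$

The right side of (8) follows because $0\le d_t^{\pi_t^\circ}-C\nu\le(1-C)\nu$.

For (9), use $w_t\le u_t$ to get $(1-C)\langle\nu,w_t\rangle\le kR_t$. The first part of (10) compares the two ends of (8). The second part uses $u_t-v_t\le w_t$. ∎

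**Lemma C.2.** Let $z$ be a positive probability vector on $A$ actions, and let $\pi_a\propto z_a/(1-z_a)$. For every $\ell\ge0$, with $u=\sum_a\pi_a\ell_a$,

$$k_A\sum_az_a(u-\ell_a)^+\le\sum_az_a\ell_a.$$

*Proof.* By convexity, the normalizer $Z=\sum_az_a/(1-z_a)$ is at least $A/(A-1)=k_A$. Also $(u-\ell_a)^+\le\sum_{b\ne a}\pi_b\ell_b$. Hence

$$\sum_az_a(u-\ell_a)^+\le\sum_b(1-z_b)\pi_b\ell_b=\frac1Z\sum_bz_b\ell_b.\qquad∎$$

**Lemma C.3.** Let $\mathcal D$ be a finite set of decision states. For $s,s'\in\mathcal D$, let $F(s'|s,a)\ge0$ and $c(s,a)\ge0$ satisfy

$$c(s,a)+\sum_{s'\in\mathcal D}F(s'|s,a)\le\gamma<1.$$

Let $\mu>0$ on $\mathcal D$ have total mass at most $\omega<1$. Add two states $\top,\bot$, and split the remaining mass of $\mu$ equally between them. Define an MDP as follows.

- From every state, the next state is drawn from $\mu$ with probability $1-\gamma$.
- At $\top$ and $\bot$, the remaining mass $\gamma$ stays in place.
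- At $s\in\mathcal D$, the remaining mass is divided into $F(s'|s,a)$ for each $s'\in\mathcal D$, $c(s,a)$ for $\bot$, and the rest for $\top$.
- The reward is $\gamma$ at $\bot$ and $1$ elsewhere.

This MDP is uniformly ergodic with $m=1$ and $\rho=\gamma$. For every $\pi$, normalizing $V^\pi(\top)=0$ gives $V^\pi(\bot)=-1$ and, for $s,s'\in\mathcal D$,

$$Q^\pi(s,a)=-c(s,a)+\sum_{s'\in\mathcal D}F(s'|s,a)V^\pi(s'),$$

$$d^\pi(s')=(1-\gamma)\mu(s')+\sum_{s\in\mathcal D,\,a}d^\pi(s)\pi(a|s)F(s'|s,a).$$

Moreover, $d^\pi(\top)$ and $d^\pi(\bot)$ lie in $[(1-\omega)/2,(1+\omega)/2]$.

*Proof.* Two chains can be coupled at their first common draw from $\mu$, which proves ergodicity. The Bellman equation at $\top$ gives $J^\pi=1+(1-\gamma)\langle\mu,V^\pi\rangle$. At $\bot$ it then reads $V^\pi(\bot)=\gamma-1+\gamma V^\pi(\bot)$, so $V^\pi(\bot)=-1$. Substituting both facts at a decision state gives the formula for $Q^\pi$.

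The formula for $d^\pi$ is the stationarity equation. For $s\in\{\top,\bot\}$, stationarity gives $d^\pi(s)\ge(1-\gamma)\mu(s)+\gamma d^\pi(s)$. Thus $d^\pi(s)\ge\mu(s)\ge(1-\omega)/2$. The upper bound follows because the two masses sum to at most one. ∎
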